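# A Sharp Drift Law for Repeated Prior Image-Constrained Reconstruction with Style-Based Generative Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** If an object differs from a known prior image in $P$ latent coordinates of a generative model, it can be estimated from roughly $P$ measurements. In a series of examinations, however, each prior image is itself a noisy reconstruction. This study determines how much error must then accumulate. Let $K$ be the latent dimension, $T$ the number of visits, and $N=\min\{T,\lceil K/P\rceil\}$. Suppose that giving two images the same styles enlarges their distance by at most a factor $\kappa$. For every fixed $\kappa>1$, the number of measurements per visit that is necessary and sufficient to keep the worst-case error at the noise level is
$$P\exp\Big((2+o(1))\sqrt{\log\kappa\,\log N}\Big).$$
For $\kappa=1$, a polylogarithmic multiple of $P$ suffices. The minimax error is also determined on both sides of this threshold. The upper bound holds for Gaussian and sign-modulated Fourier measurements. The lower bound holds for all measurements of comparable energy, even if they are adaptive and tailored to the generator.

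## 1. Introduction

Many imaging tasks involve one object that is examined repeatedly, as in the monitoring of a tumor. Prior image-constrained reconstruction uses an earlier image to reduce the number of measurements in a later examination (Chen et al., 2008). Kelkar and Anastasio (2021) formulated this idea for style-based generative models. They hold most styles at their values in the prior image, and prove recovery from a number of Gaussian measurements that is nearly proportional to the number $P$ of free coordinates.

That guarantee requires the exact latent code of the prior image. After one accelerated examination, this code is no longer available. Iterating a single-visit bound loses a constant factor at each visit, while discarding the past requires a number of measurements proportional to the full latent dimension $K$. The basic question is therefore whether the savings from a prior image can be sustained.

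In this study, the question is answered for general nonlinear generators. The answer depends on a *style-mixing constant* $\kappa$, which quantifies imperfect disentanglement. Suppose that $m$ measurements with noise level $\sigma$ are taken per visit. Put $X=\log\kappa\log N$ and $L=\log(m/P)$. The worst-case minimax error is shown to be
$$
\sigma\sqrt{\frac Pm}\;e^{(1+o(1))D(X,L)},\qquad
D(X,L)=\begin{cases}\sqrt X,&L\ge 2\sqrt X,\\ X/L+L/4,&L<2\sqrt X.\end{cases}\tag{1}
$$
The first factor is the familiar error for estimating $P$ parameters. The second is the price of relying on reconstructed priors. Thus $P(K/P)^{o(1)}$ measurements per visit suffice indefinitely. On the other hand, any fixed departure from $\kappa=1$ makes every polylogarithmic multiple of $P$ insufficient in the worst case.

**Related work.** For a single image, Bora et al. (2017) proved recovery under Lipschitz generative models. Matching lower bounds were given by Liu and Scarlett (2020) and Kamath et al. (2020). Jalal et al. (2021) characterized recovery under a known distribution by approximate covering numbers. These results do not describe how uncertainty propagates between visits.

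For sparse signals, Mota et al. (2017) analyzed recovery with prior information. The sequential method of Mota et al. (2015) has guarantees for noiseless data. Vaswani and Zhan (2016) review stability over time for sparse signals with slowly changing supports. Here the images need not be sparse, and the effect of changing one style can depend nonlinearly on all the others.

Several established ideas are used in the proofs. The decoder selects candidates by pairwise tests, as in Birgé (2006) and Lugosi and Mendelson (2020). The lower bound uses wiretap coding (Wyner, 1975) and soft covering with high probability (Cuff, 2016). Its shrinking phases resemble the epochs of Fredman and Saks (1989).

Section 2 sets up the imaging model, and Section 3 introduces the style-mixing constant and the decoder. The results are stated in Section 4 and discussed in Section 5. All proofs are in Appendix A.

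## 2. Background

Throughout, $\|\cdot\|$ is the Euclidean norm and logarithms are natural. The letters $C$ and $c$ denote positive absolute constants whose values may change.

### 2.1. Sequential imaging with a generative model

Let $G:[0,1]^K\to\mathbb R^n$ be a known $A$-Lipschitz generator. A trajectory $w_0,\dots,w_T$ in $[0,1]^K$ is *admissible* if consecutive terms differ in at most $P$ coordinates. The locations and sizes of the changes are arbitrary, but the trajectory does not depend on the measurements. At visit $t\ge1$, one observes
$$
g_t=H_tf_t+\xi_t,\qquad f_t=G(w_t),\qquad \xi_t\sim\mathcal N(0,\sigma^2I_m/m).
$$
The matrices $H_t\in\mathbb R^{m\times n}$ are known, and the noise is drawn independently at each visit. A decoder is given $w_0$ and all data through visit $T$, and may be randomized. Write
$$N=\min\{T,\lceil K/P\rceil\}.$$

**Definition 2.1 (Minimax error).** For a given sensing scheme, $\mathcal E(G)$ is the infimum of all $\delta$ for which some decoder achieves $\|\hat f_T-f_T\|\le\delta$ with probability at least $3/4$ on every admissible trajectory.

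### 2.2. Sensing matrices

The upper bound assumes that the $H_t$ are independent and that, for some $m_0\le m$ and every fixed $e\in\mathbb R^n$,
$$
\mathbb P\Big(\big|\|H_te\|^2-\|e\|^2\big|>\tfrac\epsilon2\|e\|^2\Big)\le4e^{-\epsilon^2m_0}.\tag{2}
$$
Matrices with iid $\mathcal N(0,1/m)$ entries satisfy (2) for all $\epsilon\le1$, with $m_0=m/32$.

A second example is a fixed matrix whose columns receive fresh random signs at each visit. If the matrix has restricted isometry constant at most $\epsilon/8$ at order $k$, the probability in (2) is at most $4e^{-k/40}$ (Krahmer and Ward, 2011). A random Fourier mask with $m\le n$ has this property with high probability for $k=\lfloor c\epsilon^2m/\log^4n\rfloor$ (Rudelson and Vershynin, 2008). Here real and imaginary parts count as separate rows. Sign-modulated Fourier measurements are therefore covered, with $m_0=cm/\log^4n$.

The lower bound allows a much larger class of schemes.

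**Definition 2.2 (Energy-limited scheme).** A scheme is *energy-limited* if, with probability at least $0.99$, it satisfies $\|H_t\|_F^2\le2n$ at all of the last $N$ visits. Each $H_t$ may depend on $G$, on $w_0$, on earlier data, and on independent randomness.

Both examples above are energy-limited when $n\ge C\log(eN)$.

## 3. Approach

### 3.1. The style-mixing constant

For $S\subseteq\{1,\dots,K\}$, let $w[S\leftarrow v]$ agree with $v$ on $S$ and with $w$ elsewhere.

**Definition 3.1.** The generator $G$ has *style-mixing constant at most $\kappa\ge 1$* if, for all $w,w',v$ and $S$,
$$
\|G(w[S\leftarrow v])-G(w'[S\leftarrow v])\|\le\kappa\,\|G(w)-G(w')\|.\tag{3}
$$

In words, two similar images remain similar when they receive the same styles. Some such condition is needed. For $G(x,s)=sx$, the object can rewrite $x$ unseen while $s=0$, and then reveal all of it in one visit.

A sum of mutually orthogonal functions of the individual coordinates has $\kappa=1$. A bi-Lipschitz map of distortion $\kappa$ satisfies (3). The condition also allows non-injective generators and arbitrarily ill-conditioned Jacobians. No local linearity is assumed.

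### 3.2. Reconstruction over shrinking windows

Each transfer of styles to an estimated prior image may cost a factor $\kappa$. The proposed decoder therefore makes few transfers. It approaches visit $T$ through a sequence of shrinking windows, and fits all visits in a window jointly.

Let $W$ be a window of $J$ visits, and let $\mathcal C$ be a finite set of image sequences $u=(u_t)_{t\in W}$. Put $\ell_t(u)=\|g_t-H_tu_t\|^2$. *Selection at scale $M$* has two steps.

1. Choose a pilot $\bar u\in\mathcal C$ such that, for every $u\in\mathcal C$, the inequality $\ell_t(\bar u)-\ell_t(u)>2M^2$ holds at no more than $2\epsilon J$ visits. If there is no such pilot, choose $\bar u$ arbitrarily.
2. Return a minimizer $\hat u\in\mathcal C$ of $\sum_{t\in W}\operatorname{clip}(\ell_t(u)-\ell_t(\bar u))$, where clip truncates to $[-5M^2,5M^2]$.

Let $C_0$ be a sufficiently large absolute constant, and set
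$$
\zeta=\log\big(Km(2+A/\sigma)\big),\qquad \epsilon=\frac1{256\zeta},\qquad L_1=\log\frac{m_0}{C_0P\zeta^4}.\tag{4}
$$
The scales and window lengths are
$$
M_i=2\sigma e^{-L_1/2}\kappa^i,\qquad \Lambda_i=\min\{e^{L_1},4\kappa^{2i}\},\qquad J_i=\Big\lceil\frac N{\Lambda_1\cdots\Lambda_i}\Big\rceil,
$$
with $J_0=N$. Let $r$ be the first index with $J_r=1$. Fix the coarsest uniform product grid in $[0,1]^K$ whose coordinatewise rounding map $Q$ satisfies $A\|Qw-w\|\le\epsilon M_0$ for all $w$.

> **Algorithm 1.** Set $\hat w_0=Qw_0$ and $\tau_0=0$. For $i=1,\dots,r$:
>
> 1. Let $W_i=\{T-2J_i+2,\dots,T-J_i+1\}$.
> 2. Let $\mathcal C_i$ consist of the grid sequences on $W_i$ that change at most $P$ coordinates per step, and whose first term differs from $\hat w_{i-1}$ in at most $2PJ_{i-1}$ coordinates.
> 3. Apply selection at scale $M_i$ to their images under $G$.
> 4. Draw $\tau_i$ uniformly from $W_i$. Let $\hat w_i$ be the selected latent code at visit $\tau_i$.
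>
> Output $\hat f_T=G(\hat w_r)$.

### 3.3. The source of drift

A single transfer loses at most a factor $\kappa$, so it is not evident that these losses must compound. The lower bound makes them compound as follows. The object first changes a large block of styles whose effect on the image is too faint to resolve. This unresolved block then serves as the secret randomness of a wiretap code. It conceals changes to a smaller block, whose effect is later amplified by $\kappa$. Too few visits remain to resolve the smaller block, so it can conceal a third block, and so on.

## 4. Theoretical Analysis

The first result says that selection does not multiply the approximation error by a constant. This is what permits a sharp exponent for every $\kappa$.

**Lemma 4.1 (Selection in a window).** *Suppose that (2) holds for some $0<\epsilon\le1/4$, and that*
$$
\epsilon^3m_0J\min\{1,M^2/\sigma^2\}\ge C\big(J+\log(|\mathcal C|/\epsilon)\big).\tag{5}
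$$
*Let $\beta=\min_{u\in\mathcal C}\max_{t\in W}\|u_t-f_t\|$. Then*
$$
\mathbb E\,\frac1J\sum_{t\in W}\min\{\|\hat u_t-f_t\|^2,M^2\}\le\min\{\beta^2,M^2\}+60\epsilon M^2.
$$

Recall the function $D$ from (1).

**Theorem 4.1 (Recovery).** *Let $N\ge2$, and let $G$ be $A$-Lipschitz with style-mixing constant at most $\kappa$. With the parameters (4), suppose that (2) holds and $L_1\ge\log4$. Then, on every admissible trajectory, Algorithm 1 satisfies*
$$
\|\hat f_T-f_T\|\le2\kappa\sigma\exp\big(D(\log\kappa\log N,L_1)-L_1/2\big)
$$
*with probability at least $3/4$. If $T\ge K/P$, knowledge of $w_0$ is not needed.*

For $\kappa=1$, the bound is $C\sigma\zeta^2\sqrt{P/m_0}$.

**Theorem 4.2 (Unavoidable drift).** *Let $m\ge P\ge2$, $N\ge8$, $\gamma>1$ and $0<\varepsilon\le1$. Suppose that $n\ge C\varepsilon^{-2}K\log^3(nm\gamma)$. Put*
$$
L_2=\log\Big(600\,\frac mP\log^2(eN)\log(e\gamma)\Big),\qquad
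R=\sigma\exp\big(D(\log\gamma\log N,L_2)-L_2/2\big).
$$
*There is a generator $G:[0,1]^K\to\mathbb R^n$, with style-mixing constant at most $(1+\varepsilon)\gamma$ and Lipschitz constant at most $(nm\gamma)^CR$, such that every energy-limited scheme has*
$$\mathcal E(G)\ge\frac{R}{4\gamma^3}.$$
*This remains true if the coordinates allowed to change at each visit are announced in advance.*

The two bounds combine into the following law. Let $\mathcal E^*$ be the supremum of $\mathcal E(G)$ under Gaussian sensing, taken over all $n$ and all generators with style-mixing constant at most $\kappa$ and $A\le\sigma(Km)^{c_0}$. Here $c_0$ is any sufficiently large fixed constant.

**Theorem 4.3 (Drift law).** *Fix $\kappa>1$. Let $N\to\infty$, with $P\ge2$ and $K\le N^{O(1)}$.*

*(a) If $m\le N^{O(1)}$ and $\log(m/P)/\log\log N\to\infty$, then*
$$
\mathcal E^*=\sigma\sqrt{\frac Pm}\exp\Big((1+o(1))\,D\big(\log\kappa\log N,\log(m/P)\big)\Big).
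$$

*(b) The least $m$ for which $\mathcal E^*\le\sigma$ is*
$$
m^*=P\exp\Big((2+o(1))\sqrt{\log\kappa\,\log N}\Big).
$$

In particular, if $\log\log N\ll\log(m/P)\ll\sqrt{\log N}$, the noise is amplified by the factor $N^{(1+o(1))\log\kappa/\log(m/P)}$.

## 5. Discussion and Conclusion

The benefit of a prior image can be sustained without any fully sampled reference examination. The bound of Theorem 4.1 stops growing after $\lceil K/P\rceil$ visits. The Lipschitz constant enters it only through logarithms, whereas the style-mixing constant determines the exponent. This gives disentanglement a quantitative role in sequential imaging. Theorem 4.2 also shows that adapting the measurements to earlier reconstructions cannot improve the worst-case law.

The law concerns a prescribed visit, such as the one at which a decision is made. Typical visits are much easier. Applying Lemma 4.1 once to all $T$ visits, with a small constant $\epsilon$, recovers an expected $99\%$ of them retrospectively to accuracy $\sigma$. This takes $O(P\zeta)$ Gaussian measurements per visit and no assumption on $\kappa$. An evaluation averaged over time can therefore miss the drift.

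Three limitations should be noted. Algorithm 1 uses exhaustive search, so the results concern measurements rather than computation. The generator in Theorem 4.2 is a worst-case construction, and a particular trained network may behave better. Finally, the upper bound does not cover Fourier sampling without random modulation.

## Appendix A. Theoretical Analysis

**Notation A.1.** For $L>0$, let $F_L(y)=\int_0^y\min\{2u,L\}\,du$. This function is strictly increasing, and direct integration gives
$$F_L(D(X,L))=X.\tag{6}$$

### A.1. Proof of Lemma 4.1

The claim is trivial if $\beta>M$. Assume that $\beta\le M$, and let $u^*$ attain $\beta$. Selection uses only differences of losses, so $\|\xi_t\|^2$ may be subtracted from every $\ell_t$. With $e=f_t-u_t$, the loss becomes
$$\ell_t(u)=\|H_te\|^2+2\langle H_te,\xi_t\rangle.$$
Call visit $t$ *accurate for $u$* if $|\ell_t(u)-\|e\|^2|\le\epsilon(\|e\|^2+M^2)$.

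Outside the event in (2), the cross term is conditionally centered Gaussian with variance at most $8\|e\|^2\sigma^2/m$. Since $\|e\|^2/2+M^2\ge\sqrt2\|e\|M$, a visit is inaccurate with probability at most
$$
p_0=6\exp\big(-\epsilon^2m_0\min\{1,M^2/\sigma^2\}/8\big).
$$
The visits are independent. Hence the probability that some candidate has more than $\epsilon J$ inaccurate visits is at most $|\mathcal C|2^Jp_0^{\epsilon J}$, which is at most $\epsilon$ by (5). Work outside this event.

At a visit that is accurate for the candidate in question,
$$
\ell_t(u^*)\le\beta^2+2\epsilon M^2\le\tfrac32M^2,\qquad \ell_t(u)\ge-\tfrac14M^2,
$$
and
$$\ell_t(u)\ge\min\{\|u_t-f_t\|^2,M^2\}-2\epsilon M^2.$$
The first two bounds show that $u^*$ qualifies as a pilot, so a valid pilot $\bar u$ is chosen.

Call a visit *good* if it is accurate for $u^*,\bar u$ and $\hat u$, and if $\ell_t(\bar u)-\ell_t(u^*)\le2M^2$. All but $5\epsilon J$ visits are good. At a good visit, $-M^2/4\le\ell_t(\bar u)\le7M^2/2$. Consequently,
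$$
\begin{aligned}
\operatorname{clip}(\ell_t(u^*)-\ell_t(\bar u))&\le\beta^2+2\epsilon M^2-\ell_t(\bar u),\\
\operatorname{clip}(\ell_t(\hat u)-\ell_t(\bar u))&\ge\min\{\|\hat u_t-f_t\|^2,M^2\}-2\epsilon M^2-\ell_t(\bar u).
\end{aligned}
$$
At any other visit, the two clipped losses differ by at most $10M^2$. The minimality of $\hat u$ gives
$$
\sum_{t\text{ good}}\min\{\|\hat u_t-f_t\|^2,M^2\}\le J(\beta^2+54\epsilon M^2).
$$
The remaining visits contribute at most $5\epsilon JM^2$. The excluded event contributes at most $\epsilon JM^2$ in expectation. ∎

### A.2. Proof of Theorem 4.1

Since $\Lambda_i\ge4$, we have $r\le1+\log_4N\le\zeta$ and
$$2J_i\le J_{i-1}\le2\Lambda_iJ_i\qquad(1\le i\le r).$$
Thus the windows lie in $\{1,\dots,T\}$, each follows the previous one, and $W_r=\{T\}$. In particular, $(\hat w_{i-1},\tau_{i-1})$ is independent of the data in $W_i$.

Because $M_0\ge\sigma/\sqrt m$, there are at most $e^{C\zeta}$ ways to choose a coordinate and a grid value for it. Therefore
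$$\log|\mathcal C_i|\le CPJ_{i-1}\zeta\le CP\Lambda_iJ_i\zeta.$$
On the other hand,
$$m_0\min\{1,M_i^2/\sigma^2\}=m_0e^{-L_1}\Lambda_i=C_0P\zeta^4\Lambda_i.$$
Condition (5) follows when $C_0$ is large enough.

Put $e_i=\|G(\hat w_i)-f_{\tau_i}\|$. For $t\in W_i$, let $S_t$ be the set of coordinates that change at some visit in $(\tau_{i-1},t]$. If $i\ge2$, then $|S_t|\le2PJ_{i-1}$. If $i=1$, then $|S_t|\le\min\{K,PT\}\le PJ_0$. Hence the sequence
$$v_t=\hat w_{i-1}[S_t\leftarrow Qw_t]$$
belongs to $\mathcal C_i$. Comparing it with $w_{\tau_{i-1}}[S_t\leftarrow Qw_t]$ and using (3) gives
$$\|G(v_t)-f_t\|\le\kappa e_{i-1}+\epsilon M_0.$$

Let $z_i=\mathbb E\min\{e_i^2/M_i^2,1\}$. The function $x\mapsto\min\{x^2,1\}$ is 2-Lipschitz, and $M_i=\kappa M_{i-1}$. Applying Lemma 4.1 conditionally on the earlier stages yields
$$z_i\le z_{i-1}+62\epsilon.$$
Since $z_0\le\epsilon$, it follows that $z_r\le63\zeta\epsilon<1/4$. Thus $e_r<M_r$ with probability at least $3/4$.

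It remains to bound $M_r$. Write $h=\log\kappa$. The minimality of $r$ gives $\Lambda_1\cdots\Lambda_{r-1}<N$, so
$$
F_{L_1}((r-1)h)\le h\sum_{i=1}^{r-1}\min\{2ih,L_1\}\le h\log N.
$$
By (6), $(r-1)h\le D(h\log N,L_1)$, which is the required bound.

Finally, if $T\ge K/P$, then $PJ_0\ge K$. The class $\mathcal C_1$ then does not depend on $w_0$. ∎

### A.3. Auxiliary results for the lower bound

Two standard tail bounds are used. First, for independent standard Gaussians $z_i$ and weights $\alpha_i\ge0$, Lemma 1 of Laurent and Massart (2000) implies
$$
\mathbb P\Big(\sum_i\alpha_iz_i^2>2\sum_i\alpha_i+3x\max_i\alpha_i\Big)\le e^{-x}.\tag{7}
$$
Second, let $Y_1,\dots,Y_M$ be independent and nonnegative, with $\mathbb EY_i^2\le\sqrt M$. By Maurer (2003),
$$
\mathbb P\Big(\frac1M\sum_i(Y_i-\mathbb EY_i)<-\delta\Big)\le\exp(-\delta^2\sqrt M/2).\tag{8}
$$

For $x\in[0,1]^d$, define the tensor feature map (Stoudenmire and Schwab, 2016)
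$$
\psi(x)=\bigotimes_{l=1}^d\big(\cos(\pi x_l/2),\sin(\pi x_l/2)\big)\in\mathbb R^{2^d}.
$$
It sends distinct binary strings to distinct standard basis vectors. Moreover,
$$
\|\psi(x)-\psi(x')\|^2=2-2\prod_l\cos\big(\pi(x_l-x_l')/2\big).\tag{9}
$$
Every factor lies in $[0,1]$. Hence the distance does not increase when coordinates are deleted, or are overwritten with common values. Equation (9) also gives
$$\|x-x'\|_\infty\le\|\psi(x)-\psi(x')\|\le\tfrac\pi2\|x-x'\|.$$

The next lemma is a manifold embedding statement of the kind proved by Baraniuk and Wakin (2009).

**Lemma A.1.** *Let $0<\eta,\delta<1/2$, and let $\Pi\in\mathbb R^{n'\times2^d}$ have iid $\mathcal N(0,1/n')$ entries. Suppose that $n'\ge C\eta^{-2}(d\log(ed)+\log(1/\delta))$. With probability at least $1-\delta$, the map $\Pi$ preserves the norms of all vectors $\psi(x)$ and $\psi(x)-\psi(x')$ within a factor $1\pm\eta$.*

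*Proof.* With $u=(x'-x)/\|x'-x\|$,
$$
\frac{\psi(x')-\psi(x)}{\|x'-x\|}=\int_0^1\nabla\psi(x+s(x'-x))\,u\,ds.
$$
The right side is a $Cd$-Lipschitz function of $(x,x',u)$, and the left side has norm at least $d^{-1/2}$. The normalized differences, together with the vectors $\psi(x)$, therefore have covering numbers at most $(Cd/\rho)^{Cd}$ at every scale $\rho\le1$. By Dudley's inequality, their Gaussian complexity is at most $C\sqrt{d\log(ed)}$.

For a set of unit vectors with Gaussian complexity $\omega$, the matrix deviation inequality states that
$$\sup_v\big|\|\Pi v\|-1\big|\le C\big(\omega+\sqrt{\log(1/\delta)}\big)/\sqrt{n'}$$
with probability at least $1-\delta$ (Vershynin, 2018, Section 9.1). The claim follows. ∎

### A.4. Proof of Theorem 4.2

Write $L=L_2$, $h=\log\gamma$, $\nu=\log(eN)$ and $\eta=\varepsilon/10$. Let
$$b=\lceil C_1\log(nm\gamma)\rceil,\qquad p=(P-1)b\ge P,$$
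where $C_1$ is a sufficiently large absolute constant. The constant in the hypothesis on $n$ is chosen after $C_1$. In particular, $N\le Kb\le n$. The symbols $\Lambda_j,J_j$ and $r$ are defined afresh in this proof.

**Step 1: The schedule.** For $j\ge0$, put
$$\Lambda_j=\min\{e^L,4\gamma^{2j}\},\qquad a_j=\sigma e^{-L/2}\gamma^j.$$
Note that $\Lambda_j\ge\Lambda_0=4$. Let $r\ge0$ be the largest integer with $2\Lambda_0\cdots\Lambda_r\le N$. Then $r+1\le\nu$. Define
$$J_{r+1}=1,\qquad J_j=\lfloor\Lambda_j\rfloor J_{j+1},\qquad d_j=pJ_j.$$

The total $T'=\sum_{j=0}^{r+1}J_j$ is at most $4J_0/3\le N-1$. The object stays at $w_0=0$ until the last $T'$ visits, which are renumbered $1,\dots,T'$. These visits are divided into consecutive *phases* $0,\dots,r+1$ of lengths $J_0,\dots,J_{r+1}$. At most $2J_{j+1}$ visits follow phase $j$.

By the choice of $r$,
$$\Lambda_1\cdots\Lambda_r\le N\le\Lambda_0\cdots\Lambda_{r+2}.$$
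Since $\log\Lambda_j=\min\{L,2(jh+\log2)\}$, comparison of sums with integrals gives
$$F_L(rh)\le h\log N\le F_L((r+3)h+\log2).$$
By (6),
$$\frac R{2\gamma^3}\le a_r\le R.\tag{10}$$

**Step 2: The generator.** An auxiliary generator is constructed first. Its inputs are a clock $s\in[0,1]$ and blocks $x^j\in[0,1]^{d_j}$ for $0\le j\le r+1$. Write $x^{\ge j}=(x^j,\dots,x^{r+1})$. Let $c_0=a_0$ and $c_j=(a_j^2-a_{j-1}^2)^{1/2}$ for $j\ge1$ in this proof.

For a visit $t$ in phase $i$ and for $0\le j\le r$, call $(t,j)$ *active* if $j=0$ or $j<i$. Set $j(t)=j$ for an active pair, and $j(t)=j+1$ otherwise. Define
$$
\Phi_t(x)=\bigoplus_{j=0}^r c_j\,\Pi_{t,j}\,\psi(x^{\ge j(t)}).
$$
The map $\Phi_0$ is defined by the rule for phase 0. The $\Pi_{t,j}$ are independent Gaussian matrices as in Lemma A.1, each with
$$n'=\Big\lfloor\frac{n-1}{2(r+1)}\Big\rfloor\ge\frac n{3(r+1)}$$
rows. By the hypothesis on $n$, all of them satisfy the conclusion of that lemma with probability at least $0.9$. Call this the *embedding event*. It is assumed for the rest of Step 2.

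For two inputs, let $\Delta_j=\|\psi(x^{\ge j})-\psi(x'^{\ge j})\|^2$ and $\Delta_{r+2}=0$. By (9), the $\Delta_j$ are nonincreasing. Summation by parts gives
$$
\rho_0^2:=\sum_{j=0}^rc_j^2\Delta_j=\sum_{l=0}^{r+1}a_{\min\{l,r\}}^2(\Delta_l-\Delta_{l+1}),
$$
and
$$
c_0^2\Delta_0+\sum_{j=1}^rc_j^2\Delta_{j+1}=\sum_{l=0}^{r+1}a_{\max\{l-1,0\}}^2(\Delta_l-\Delta_{l+1})\ge\frac{\rho_0^2}{\gamma^2}.
$$
It follows that, for every $t$,
$$
(1-\eta)\rho_0/\gamma\le\|\Phi_t(x)-\Phi_t(x')\|\le(1+\eta)\rho_0.\tag{11}
$$

The maps $\Phi_t$ are interpolated using two orthogonal copies of $\mathbb R^{(r+1)n'}$, one for even $t$ and one for odd $t$. For $u\in[t,t+1]$, let $\Phi(x,u)$ contain
$$\cos(\pi(u-t)/2)\,\Phi_t(x)\quad\text{and}\quad\sin(\pi(u-t)/2)\,\Phi_{t+1}(x)$$
in their respective copies. Then $\Phi(\cdot,u)$ also satisfies (11). Since $\|\Phi_t(x)\|\le2a_r$, the map $\Phi(x,\cdot)$ is $\pi a_r$-Lipschitz. Put
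$$G_0(x,s)=(\Phi(x,T's),Bs),\qquad B=\pi\gamma T'a_r/\eta,$$
and pad with zeros to dimension $n$. With $\rho^2=\rho_0^2+B^2|s-s'|^2$, the triangle inequality gives
$$
(1-2\eta)\rho/\gamma\le\|G_0(x,s)-G_0(x',s')\|\le(1+2\eta)\rho.
$$
Overwriting coordinates with common values does not increase $\rho$. Thus $G_0$ has style-mixing constant at most
$$\gamma\,\frac{1+2\eta}{1-2\eta}\le(1+\varepsilon)\gamma.$$
Its Lipschitz constant is at most $2B$.

Now choose a $2^b\sqrt b$-Lipschitz path $[0,1]\to[0,1]^b$ that starts at $0$ and visits every vertex. Obtain $G$ from $G_0$ by letting one latent coordinate control each group of $b$ coordinates of $x$ through this path. Including the clock, this uses $1+(P-1)T'\le K$ latent coordinates. The others are ignored.

An overwrite of latent coordinates induces an overwrite of the inputs of $G_0$, so the bound on the style-mixing constant is preserved. By (10), the Lipschitz constant of $G$ is at most $(nm\gamma)^CR$.

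**Step 3: The trajectory.** Let $\theta_j\in\{0,1\}^{d_j}$, $0\le j\le r+1$, be independent and uniform. During phase $j$, write $\theta_j$ into block $j$ at a rate of $p$ bits per visit. At visit $t$, also set the clock to $t/T'$. This changes at most $P$ latent coordinates per visit, according to a fixed schedule.

On the embedding event, two trajectories with different $\theta_{r+1}$ have final images at distance at least $(1-\eta)\sqrt2\,a_r\ge a_r$. An estimate with error less than $a_r/2$ therefore determines $\theta_{r+1}$. By (10), it suffices to find matrices in the embedding event for which no energy-limited scheme can guess $\theta_{r+1}$ with probability above $1/4$.

**Step 4: A more informative experiment.** Replace by zero any of the last $T'$ sensing matrices that violates the energy bound. This changes the success probability by at most $0.01$.

An inactive component of $\Phi_t$ reads only blocks that are still zero, so it does not depend on $\theta$. Split $\xi_t$ into $r+1$ independent Gaussian parts of equal variance. Reveal separately the measurement of each active component, corrupted by its own part of the noise. After rescaling, these observations are
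$$
y_{t,j}=U_{t,j}v_{t,j}(\theta)+z_{t,j},\qquad z_{t,j}\sim\mathcal N(0,I_m).
$$
Here $v_{t,j}(\theta)$ is the column of $\sqrt{n'}\,\Pi_{t,j}$ indexed by the current value of $x^{\ge j}$. The matrix $U_{t,j}$ is a submatrix of $H_t$ multiplied by $c_j\sqrt{m(r+1)}/(\sigma\sqrt{n'})$.

The original data can be simulated from these observations and independent randomness. By conditioning on all such randomness, the scheme may be taken to be deterministic. Each $U_{t,j}$ is then a function of earlier observations.

The energy bound gives $\|U_{t,j}\|_F^2\le6m\nu^2e^{-L}\gamma^{2j}$. By concavity of the logarithm,
$$
\log\det(I+U_{t,j}U_{t,j}^\top)\le m\log(1+6\nu^2e^{-L}\gamma^{2j})\le\frac{p\Lambda_j}{300}.\tag{12}
$$
For the last inequality, use $\log(1+x)\le x$ when $\Lambda_j=4\gamma^{2j}$. When $\Lambda_j=e^L$, bound the logarithm by $2\nu\log(e\gamma)$. Both cases then follow from the definition of $L$.

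Let $\mathbb Q$ be the reference law under which the same scheme receives, conditionally on the past, independent observations $y_{t,j}\sim\mathcal N(0,I+U_{t,j}U_{t,j}^\top)$. Given $\theta$, the likelihood ratio of the actual experiment with respect to $\mathbb Q$ is the product over active pairs of
$$
\mathcal L(v;U,y)=\det(I+\Sigma)^{1/2}\exp\Big(-\tfrac12\|y-Uv\|^2+\tfrac12y^\top(I+\Sigma)^{-1}y\Big),\qquad\Sigma=UU^\top.
$$
For fixed $(U,y)$ and standard Gaussian $v$, Gaussian integration gives $\mathbb E_v\mathcal L=1$ and
$$
\mathbb E_v\mathcal L^2=\frac{\det(I+\Sigma)}{\det(I+2\Sigma)^{1/2}}\exp\Big(y^\top\big[(I+\Sigma)^{-1}-(I+2\Sigma)^{-1}\big]y\Big).\tag{13}
$$

Put $Z=4nm\gamma^r$. Call an array $(U_{t,j},y_{t,j})$ *regular* if every active pair satisfies
$$
\|U_{t,j}\|_F\le Z,\qquad\|y_{t,j}\|\le Z,\qquad\mathbb E_v\mathcal L(v;U_{t,j},y_{t,j})^2\le e^{p\Lambda_j/80}.\tag{14}
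$$
Under $\mathbb Q$, conditionally on the past, the quadratic form in (13) is a weighted sum of squared standard Gaussians. If $\lambda_l$ are the eigenvalues of $\Sigma$, its weights are
$$\frac{\lambda_l}{1+2\lambda_l}\le\min\{1/2,\log(1+\lambda_l)\}.$$
Apply (7) with $x=p/200$ to this form and to $\|y\|^2$. Together with (12), this gives
$$\mathbb Q(\text{the array is not regular})\le2N\nu e^{-p/200}\le0.01.\tag{15}$$

**Step 5: Concealment against all schemes.** We claim that the matrices $\Pi_{t,j}$ can be chosen in the embedding event so that, for every regular array and every value of $\theta_{r+1}$,
$$
\mathbb E_{\theta_0,\dots,\theta_r}\prod_{(t,j)\text{ active}}\mathcal L(v_{t,j}(\theta);U_{t,j},y_{t,j})\ge0.99.\tag{16}
$$
Set $\delta=1/(1000N)$. First fix a deterministic regular array, and regard the matrices $\Pi_{t,j}$ as random, without conditioning on the embedding event.

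Fix $j$ and the later blocks $\theta_{>j}$. Let $Y_j(\theta_j)$ be the product of the factors of component $j$ over the visits after phase $j$. At each such visit, distinct values of $\theta_j$ index distinct columns. The $2^{d_j}$ variables $Y_j(\theta_j)$ are therefore independent, with mean one. By (14) and $d_j\ge p\Lambda_jJ_{j+1}/2$,
$$
\mathbb EY_j(\theta_j)^2\le\exp(2J_{j+1}p\Lambda_j/80)\le e^{d_j/20}.\tag{17}
$$

For $j\ge1$, these are all the factors of component $j$. By (8), the average of $Y_j$ over $\theta_j$ is at least $1-\delta$, except with probability at most
$$q=\exp(-\delta^22^{p/2}/2).$$

Component 0 also has factors from phase 0. Truncate each of these at $e^{p/10}$. By (14), a truncated factor has second moment at most $e^{p/20}$ and mean at least $1-e^{-p/20}\ge1-\delta$.

Given the bits written before a visit of phase 0, the $2^p$ possible extensions index independent columns. By (8), the average truncated factor over these extensions is at least $1-2\delta$, except with probability at most $q$. Suppose that this holds for every prefix. The product $\omega(\theta_0)$ of the truncated factors then satisfies
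$$
\mathbb E_{\theta_0}\omega(\theta_0)\ge(1-2\delta)^{J_0}\ge1-2N\delta,\qquad\omega(\theta_0)\le e^{d_0/10}.
$$
Condition on the matrices of phase 0. The variables $\omega(\theta_0)Y_0(\theta_0)$ are independent and have means $\omega(\theta_0)$. By (17), their second moments are at most $e^{d_0/4}\le2^{d_0/2}$. Another application of (8) shows that their average is at least $1-3N\delta$, except with probability at most $q$.

Take a union bound over the components, the prefixes, and the values of the later blocks. There are at most $e^{Cn}$ events, because there are at most $Kb\le n$ bits in total. Component $j$ depends only on $\theta_{\ge j}$. Averaging successively over $\theta_0,\theta_1,\dots,\theta_r$ therefore bounds the left side of (16) below by
$$(1-3N\delta)(1-\delta)^r\ge1-4N\delta=0.996.$$
For the fixed array, this holds for all $\theta_{r+1}$ with probability at least $1-e^{Cn}q$.

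It remains to make the bound uniform over arrays. On the embedding event, every column $v_{t,j}(\theta)$ has norm at most $Z$. For such $v$, the function $\log\mathcal L(v;U,y)$ is $CZ^3$-Lipschitz on $\{\|U\|_F,\|y\|\le Z\}$. Choose a net within the set of regular arrays, fine enough that moving to a nearest net point changes the logarithm of every likelihood product by at most $\delta$.

The arrays have dimension at most $2N\nu mn$. The logarithm of the size of the net is therefore at most $(nm\gamma)^C$, with $C$ independent of $C_1$. Since $p\ge C_1\log(nm\gamma)$, a large enough $C_1$ makes the total failure probability over the net less than $0.1$. Intersecting with the embedding event proves the claim, because $0.996e^{-\delta}>0.99$.

**Step 6: Conclusion.** Fix the matrices supplied by Step 5. They do not depend on the sensing scheme. By (15) and (16), the conditional law of the observations given any value of $\theta_{r+1}$ dominates the same measure, namely $0.99\,\mathbb Q$ restricted to regular arrays. This measure has mass at least $0.98$.

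The probability of guessing $\theta_{r+1}$ is therefore at most $2^{-p}+0.02$. After restoring the $0.01$ from Step 4, it is still below $1/4$. By Step 3, every decoder has error at least $a_r/2\ge R/(4\gamma^3)$ with probability at least $3/4$ on some admissible trajectory. ∎

### A.5. Proof of Theorem 4.3

Put $X=\log\kappa\log N$ and $L=\log(m/P)$. The representation
$$D(X,L)=\min_{0<\lambda\le L}\big(X/\lambda+\lambda/4\big)$$
shows that multiplying $X$ and $L$ by factors $1+o(1)$ changes $D$ by a factor $1+o(1)$. It also gives $D\ge\sqrt X\gg\log\log N$.

Under the assumptions of part (a), $\zeta=O(\log N)$ and $L_1=L-O(\log\log N)$. Theorem 4.1 then gives the upper bound.

For the lower bound, apply Theorem 4.2 with
$$\varepsilon=1/\log N,\qquad\gamma=\kappa/(1+\varepsilon),\qquad n=\lceil K\log^6N\rceil.$$
Its hypotheses hold for large $N$, and $L_2=L+O(\log\log N)$. Since $D(X,L)-L/2\le X/L$ for all $X$ and $L$, we have $R\le\sigma N^{o(1)}$. The generator therefore has Lipschitz constant at most $\sigma(Km)^{c_0}$, where $c_0$ is the constant in the definition of $\mathcal E^*$. This proves (a).

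For (b), let $m=\lceil Pe^{\alpha\sqrt X}\rceil$ with $\alpha>0$ fixed. Part (a) gives
$$
\frac{\log(\mathcal E^*/\sigma)}{\sqrt X}\longrightarrow
\begin{cases}1/\alpha-\alpha/4>0,&\alpha<2,\\ 1-\alpha/2<0,&\alpha>2.\end{cases}
$$
For $\alpha<2$, the hard generator remains hard with fewer measurements, because a decoder can discard Gaussian rows and rescale the rest. At this value of $m$ we have $m\le K$, so its Lipschitz constant is at most $\sigma K^{C}$. For sufficiently large $c_0$, it thus belongs to the class defining $\mathcal E^*$ for every smaller $m$ as well. Hence $\log(m^*/P)=(2+o(1))\sqrt X$. ∎
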